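# Counting Weakly Monotone Outcome Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single agent with $m$ outcomes and $r$ generic types has exactly $\binom{r+m-1}{m-1}$ incentive compatible outcome functions. We ask how many outcome functions are weakly monotone. For fixed $m$ and types drawn independently from any log-concave density on $\mathbb R^m$, the number is asymptotic to a positive constant times $r^{(m-1)(m+2)/4}$. The constant is an integral over prices of an expression involving weighted two-dimensional trees, and it has a closed form in the logit model. For $m\ge3$, a typical weakly monotone function on such a sample has negative three-cycles, whose weights are asymptotically Gaussian of order $r^{-1/2}$. For an additive buyer of $k$ items whose values have a log-concave density, the exponent is $(3^k-1)/2$.

**Keywords:** Mechanism Design, Weak Monotonicity, Cyclical Monotonicity, Allocation Matrices, Tropical Hyperplanes, Hypertrees.

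## 1. Introduction

An outcome function assigns one of $m$ outcomes to each type of an agent with quasi-linear utility. It is *incentive compatible* (IC) if there are prices at which every type weakly prefers its assigned outcome. By Rochet's theorem [Ro], this holds exactly when the allocation matrix has no negative cycle. *Weak monotonicity* asks this only of cycles of length two. Saks and Yu [SY] proved that the two conditions agree on convex type spaces.

Crowell and Tran [CT] studied both conditions through tropical geometry. Building on [DS], they showed that every generic type space with $r$ points carries exactly $\binom{r+m-1}{m-1}$ IC outcome functions [CT, Cor. 4.3]. This applies to a sample from a continuous distribution. They also described weak monotonicity geometrically: the tropical sectors of the allocation matrix cover the types and have disjoint interiors [CT, Thm. 5.2, Prop. 5.6].

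This suggests a second counting problem. *How many outcome functions on a sampled type space are weakly monotone?* A large sample fills out its support. If the support is convex, one might expect the two counts to be close.

They differ by a power of $r$. With unrestricted valuations, the number of weakly monotone functions on $r$ generic types can have order as low as $r^{m-1}$ and as high as $r^{\binom m2}$. Theorem 4.1 shows that a sample from any log-concave density gives the geometric mean of these orders, and it determines the leading constant. For independent standard Gumbel valuations, the number is asymptotic to
$$\pi^{(m-1)(m-2)/4}\,\frac{\Gamma(m/2)^m}{\Gamma(m^2/2)}\;r^{(m-1)(m+2)/4}.$$
Theorem 4.3 describes a uniformly chosen weakly monotone function. Both theorems extend to restricted valuations under a combinatorial hypothesis, which additive valuations satisfy.

**Organization.** Section 2 explains the exponent informally. Section 3 fixes the model, Section 4 states the main results, and Section 5 treats restricted valuations. Proofs are in Section 6, and Section 7 concludes.

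**Further Literature.** Earlier work mainly asks on which domains weak monotonicity suffices [B+, SY, A+, AK, KL]. It is known to be insufficient on some discrete domains [MS]. Lundy and Fu [LF] study a different problem caused by sampling, namely extending multi-agent mechanisms to the convex hull. We know of no earlier asymptotic count of weakly monotone functions.

Several of our tools are borrowed. Kushnir and Lokutsievskiy [KL] applied nerves and homology to weak monotonicity. Weighted counts of higher-dimensional trees are due to Kalai [Ka]; see also [DKM]. Our stability estimate uses maximal lotteries [Fi], the area formula for monotone maps as in [AA], and an exchange-graph argument like that of [BK]. The halving argument in Lemma 6.4 follows [CS, CF].

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\Sigma$ for the simplex of probability vectors on $[m]$. Prices $p\in\mathbb R^m$ are taken modulo constants, with $dp=dp_2\cdots dp_m$ at $p_1=0$. We put $\nabla p_{ab}=p_a-p_b$. In all limits $r\to\infty$, while the outcomes and the distribution stay fixed.

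## 2. An Informal Overview and Example

This section is heuristic and is not used later. Take three outcomes, so that types lie in a plane. A price cuts the plane into three sectors along a tropical line. It has two coordinates, and a sample of $r$ types detects changes of order $1/r$ in each. This gives about $r^2$ IC functions.

A weakly monotone function may move the three rays of the tropical line independently. The sectors then form a pinwheel around a triangle, which must contain no type. Suppose the thresholds of the three rays sum to $s$, where a price would give zero. The triangle has area $s^2/2$, so it is empty with probability about $\exp(-rfs^2/2)$, where $f$ is the local density.

Thus $s$ ranges over a window of width $r^{-1/2}$, in which the sample distinguishes about $\sqrt r$ values. This suggests $r^{5/2}$ weakly monotone functions. In general, each independent cycle of adjacent outcomes should contribute a factor $\sqrt r$.

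The main difficulty is to exclude other sources of weakly monotone functions, such as degenerate prices, or large holes in the tails of the distribution. We show that a weakly monotone function which leaves mass $\eta$ uncovered is within $O(\sqrt\eta)$ of an IC function. This yields a bound on the count that holds uniformly over all prices.

## 3. Weak Monotonicity and Price Geometry: an overview

### 3.1. Outcome functions and allocation matrices

Outcomes are distinct vectors $Y=\{y_1,\dots,y_m\}$ that affinely span $\mathbb R^d$, with $m\ge2$. A type $t\in\mathbb R^d$ values outcome $a$ at $\langle y_a,t\rangle$. Put $v_{ab}(t)=\langle y_a-y_b,t\rangle$. The *unrestricted* model of [CT] is the case $d=m-1$ and $Y=\{0,e_1,\dots,e_{m-1}\}$, where a type is a valuation vector modulo constants.

The *allocation matrix* of $g:T\to[m]$ is given by
$$L^g_{ab}=\inf_{g(t)=a}v_{ab}(t)\qquad(a\neq b),$$
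with $\inf\emptyset=+\infty$. The function $g$ is *weakly monotone* if $L^g_{ab}+L^g_{ba}\ge0$ for all $a\ne b$. Let $\mathcal W(T)$ be the set of these functions, and let $W(T)=|\mathcal W(T)|$.

Call a finite set $T$ *generic* if $\sum_{i\in\mathbb Z/k}v_{a_ia_{i+1}}(t_i)\neq0$ for all $k\ge2$, distinct outcomes $a_i$ and distinct types $t_i$. This implies tropical genericity, and it holds almost surely for a sample from a density. For generic $T$ and $g\in\mathcal W(T)$, we have $L^g_{ab}+L^g_{ba}>0$. The *sectors*
$$\mathcal L_a(g)=\{t:\ v_{ab}(t)\ge L^g_{ab}\text{ for all }b\ne a\}\supseteq g^{-1}(a)$$
are then disjoint, so $L^g$ determines $g$.

For a real antisymmetric matrix $\delta$, define
$$R_a(\delta)=\{t:\ v_{ab}(t)>\delta_{ab}\text{ for all }b\neq a\},\qquad U(\delta)=\mathbb R^d\setminus\bigcup_aR_a(\delta).$$
The regions $R_a(\delta)$ are disjoint. If $T$ misses the *hole* $U(\delta)$, they define a weakly monotone function on $T$.

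**Definition 3.1.** Let $n$ be the largest number of segments $[y_a,y_b]$, $a\ne b$, with pairwise disjoint relative interiors. Call $Y$ *saturated* if some regular triangulation with vertex set $Y$ has $n$ edges.

The unrestricted model is saturated, with $n=\binom m2$.

**Proposition 3.2.** *Every generic $T$ with $r$ points satisfies*
$$\binom{r+m-1}{m-1}\le W(T)\le C(1+r)^n,$$
*where $C$ depends only on $m$. The lower bound is attained. If $Y$ is saturated, the upper bound is attained up to a constant factor.*

### 3.2. The complex of a price

From now on, $\mu$ is a probability measure on $\mathbb R^d$ with a log-concave density $f$. Let $K$ be the interior of its support, and let $T_r$ consist of $r$ independent draws from $\mu$. Gaussian measures and uniform measures on convex bodies are examples.

Given a price $p$, write $u_a(t)=\langle y_a,t\rangle-p_a$. For nonempty $\sigma\subseteq[m]$, let $F_\sigma(p)$ be the set of types for which every outcome in $\sigma$ maximizes $u$. The *shares* of $p$ are $x_a(p)=\mu(F_a(p))$, and its *complex* is
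$$\Delta(p)=\{\sigma:\ F_\sigma(p)\cap K\ne\emptyset\}.$$
Let $\Omega$ be the open set of prices near which $\Delta(\cdot)$ is constant and has all $m$ vertices.

For affinely independent $(y_a)_{a\in\sigma}$, define the *weight*
$$w_\sigma(p)=\frac1{J_\sigma}\int_{F_\sigma(p)}f .$$
The integral is with respect to $(d-|\sigma|+1)$-dimensional volume. Here $J_\sigma$ is the volume of the parallelotope spanned by the vectors $y_b-y_a$, $b\in\sigma\setminus\{a\}$, for any one $a\in\sigma$. So $w_\sigma$ is the probability density of a tie for first place among the outcomes in $\sigma$.

**Lemma 3.3.**

1. *For $p\in\Omega$, the complex $\Delta(p)$ is contractible and has at most $n$ edges. Its faces are affinely independent, and their weights are positive and continuous near $p$.*
2. *Every interior point of $\Sigma$ equals $x(p)$ for some $p$. The map $x$ takes $\Omega$ homeomorphically onto an open subset of $\Sigma$ of full measure.*
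3. *Every regular triangulation with vertex set $Y$ equals $\Delta(p)$ for some $p\in\Omega$.*

Let $p\in\Omega$, let $E$ be the edge set of $\Delta(p)$, and put $\beta=|E|-m+1$. A *two-tree* of $\Delta(p)$ is a subcomplex $X$ that consists of the whole 1-skeleton and $\beta$ triangles, and has finite $H_1(X;\mathbb Z)$. Define
$$\kappa(p)=\sum_{X}|H_1(X;\mathbb Z)|^2\prod_{abc\in X}w_{abc}(p),\qquad
\rho(p)=(2\pi)^{\beta/2}\,\frac{\prod_{ab\in E}w_{ab}(p)}{\sqrt{\kappa(p)}},$$
where the sum is over two-trees. For an antisymmetric function $\xi$ on the edges, put
$$\xi_{abc}=\xi_{ab}+\xi_{bc}+\xi_{ca},\qquad q_p(\xi)=\frac12\sum_{abc\in\Delta(p)}w_{abc}(p)\,\xi_{abc}^2 ,$$
counting each triangle once.

## 4. Main results

### 4.1. The number of weakly monotone functions

Put $\alpha=(m-1+n)/2$. Let $\Omega^*$ be the set of $p\in\Omega$ for which $\Delta(p)$ has $n$ edges.

**Theorem 4.1.** *Suppose $Y$ is saturated and $\mu$ has a log-concave density. Then*
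$$r^{-\alpha}\,W(T_r)\longrightarrow\int_{\Omega^*}\rho(p)\,dp$$
*in $L^1$, and hence in probability. The limit is finite and positive.*

**Corollary 4.2.** *In the unrestricted model with a log-concave density, $\alpha=(m-1)(m+2)/4$. The fraction of weakly monotone functions on $T_r$ that are IC is asymptotic, in probability, to a positive constant times $r^{-(m-1)(m-2)/4}$.*

For three unrestricted outcomes, the limit in Theorem 4.1 is $\sqrt{2\pi}\int_K w_{12}w_{13}w_{23}\,f^{-1/2}\,dp$.

### 4.2. A typical weakly monotone function

**Theorem 4.3.** *Under the hypotheses of Theorem 4.1, draw $T_r$ and then choose $g\in\mathcal W(T_r)$ uniformly. With probability tending to one, there is a unique $\hat p\in\Omega^*$ with $x_a(\hat p)=|g^{-1}(a)|/r$ for all $a$. The price $\hat p$ and the scaled cycle weights*
$$\sqrt r\,\big(L^g_{ab}+L^g_{bc}+L^g_{ca}\big),$$
*over the oriented triangles of $\Delta(\hat p)$, converge jointly in law to $p$ and $(\xi_{abc})$. Here $p$ has density proportional to $\rho$ on $\Omega^*$. Given $p$, the function $\xi$, taken modulo price differences, is Gaussian with density proportional to $e^{-q_p(\xi)}$.*

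*In particular, if $d\ge2$, then $L^g$ has a negative three-cycle with probability tending to one.*

**Corollary 4.4 (Logit model).** *Let the $m\ge3$ valuations of each type be independent standard Gumbel variables. Then the limit in Theorem 4.1 is*
$$\pi^{(m-1)(m-2)/4}\,\Gamma(m/2)^m\big/\Gamma(m^2/2).$$
*In Theorem 4.3, the limiting shares $x$ have the Dirichlet law with all parameters $m/2$. Given $x$, one may take the $\xi_{ab}$, $a<b$, to be independent centered normal variables with variances $1/(2x_ax_b)$.*

For $m=3$ this gives $W(T_r)\sim\frac{2\pi^{3/2}}{105}\,r^{5/2}$, against roughly $r^2/2$ IC functions.

## 5. Extensions

### 5.1. Additive valuations

An additive buyer of $k$ items corresponds to $Y=\{0,1\}^k$. The number of IC functions on $T_r$ then has order $r^{2^k-1}$.

**Corollary 5.1.** *The configuration $\{0,1\}^k$ is saturated, with $n=3^k-2^k$. So for any log-concave density of item values, Theorems 4.1 and 4.3 hold with $\alpha=(3^k-1)/2$.*

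**Example 5.2.** Let $k=2$ and let $\mu$ be uniform on the unit square. The set $\Omega^*$ has two symmetric parts, one for each diagonal. In one part, the items cost $s+h$ and $s'+h$, and the bundle costs $s+s'+h$, where $h>0$ and $0<s,s'<1-h$. This change of variables preserves volume. The five edge weights are $s$, $1-h-s$, $s'$, $1-h-s'$ and $h$. Also $\beta=2$ and $\kappa=1$. Hence
$$r^{-4}\,W(T_r)\longrightarrow 2\cdot2\pi\int_0^1h\,\frac{(1-h)^6}{36}\,dh=\frac{\pi}{504}.$$

### 5.2. General outcome sets

Without saturation, we obtain only bounds.

**Proposition 5.3.** *Let $\mu$ have a log-concave density. Let $n'$ be the largest number of edges in a regular triangulation with vertex set $Y$. Then, for some $C=C(Y,\mu)$,*
$$C^{-1}r^{(m-1+n')/2}\le\mathbb E\,W(T_r)\le Cr^{(m-1+n)/2}.$$

## 6. Proofs

Constants $C$ depend only on $Y$ and $\mu$ unless stated otherwise. We use three standard facts about log-concavity; see [Pr, LV].

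- **(L1)** We have $f(t)\le Ce^{-|t|/C}$. So if linearly independent functionals $v_{ab}$ are confined to intervals $I_1,\dots,I_k$, the integrals of $f$ and $f^{1/6}$ over the resulting set are at most $C\prod|I_j|$.
- **(L2)** Marginals of log-concave functions are log-concave. A finite log-concave function is continuous on the interior of the set where it is positive.
- **(L3)** A real random variable with a log-concave density is at least its mean with probability at least $1/e$.

### 6.1. Proofs of results in Section 3

*Proof of Proposition 3.2.* IC functions are weakly monotone, so [CT, Cor. 4.3] gives the lower bound. For equality, choose $z$ with all $\langle y_a,z\rangle$ distinct, and take generic $t_j$ close to $jz$. Weak monotonicity then says that $\langle y_{g(t_j)},z\rangle$ is nondecreasing in $j$. There are $\binom{r+m-1}{m-1}$ such functions.

Call $t_1,\dots,t_k$ *shattered* if there are pairs $a_i\ne b_i$ such that all $2^k$ choices $g(t_i)\in\{a_i,b_i\}$ occur in $\mathcal W(T)$. In that case, for $i\neq j$,
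$$\langle y-y',t_i-t_j\rangle\ge0\qquad\text{for all }y\in[y_{a_i},y_{b_i}],\ y'\in[y_{a_j},y_{b_j}].$$
By genericity, $\langle\cdot,t_i-t_j\rangle$ is constant on neither segment. The relative interiors are therefore disjoint, and $k\le n$. A class of functions from an $r$-set to $[m]$ that shatters no $n+1$ points has at most $\sum_{i\le n}\binom ri\binom m2^i$ members [HL]. This is the upper bound.

Finally, let the heights $p$ induce a triangulation with $n$ edges. For each edge $ab$, place at least $\lfloor r/n\rfloor$ generic types very near a point where exactly $a$ and $b$ maximize $u$. Independent small changes of the thresholds $\delta_{ab}$ around $\nabla p_{ab}$ split these clusters at arbitrary positions. This gives at least $(r/n)^n$ weakly monotone functions. ∎

*Proof of Lemma 3.3.* (1) Let $\sigma\in\Delta(p)$. The equations $v_{ab}(t)=\nabla p'_{ab}$, for $a,b\in\sigma$, are solvable for every $p'$ near $p$. So $\sigma$ is affinely independent.

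For each compact $P\subset\Omega$ there is $\gamma>0$ such that, for all $p\in P$:

- **(a)** at every $t\in K$, the outcomes with $u_a(t)\ge\max u(t)-\gamma$ form a face of $\Delta(p)$;
- **(b)** every $\sigma\in\Delta(p)$ has a point $t_\sigma\in F_\sigma(p)$, in a fixed compact subset of $K$, at which all other outcomes trail by at least $\gamma$.

To see this, choose $\gamma$ so that changing each price by at most $\gamma$ preserves the complex. For (a), lower the prices of the outcomes in question until they tie at $t$. For (b), lower the prices outside $\sigma$ by $\gamma$, and take a point of $K$ at which $\sigma$ still ties for first place. By affine independence this point can be moved continuously with $p$. Compactness gives (b) after decreasing $\gamma$.

By (a), the open convex sets $\{t\in K:u_a>\max u-\gamma\}$ cover $K$ and have nerve $\Delta(p)$. The nerve theorem gives contractibility. By (b), the edges of $\Delta(p)$ are edges of the regular subdivision with heights $p$, so there are at most $n$. Also by (b), $w_\sigma$ is positive near $p$. It is a marginal of a function that is jointly log-concave in type and price, so it is continuous there by (L2).

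(2) For $x$ in the interior of $\Sigma$, the convex function $p\mapsto\int\max_au_a\,d\mu+\langle x,p\rangle$ is coercive modulo constants. Its gradient $x-x(p)$ vanishes at a minimizer.

Each set $\{p:\sigma\in\Delta(p)\}$ is convex, so $\Delta(\cdot)$ is locally constant outside a null set. The map $x$ is Lipschitz by (L1). Hence $x(\Omega)$ has full measure.

Let $p\ne p'$ lie in $\Omega$, and let $S$ be the set of outcomes maximizing $p'_a-p_a$. A type that chooses from $S$ at $p'$ also does so at $p$. Some edge of $\Delta(p)$ leaves $S$, so by (b) the total share of $S$ is strictly smaller at $p'$. Thus $x$ is injective on $\Omega$, and invariance of domain completes the proof.

(3) Let $p^0$ induce the triangulation, and fix $t_0\in K$. For $p_a=\langle y_a,t_0\rangle+\varepsilon p_a^0$ we have $F_\sigma(p)=t_0+\varepsilon F_\sigma(p^0)$. For small $\varepsilon>0$, every nonempty one of these sets meets $K$. The triangulation and this property persist under small changes of $p$. ∎

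### 6.2. A stability estimate

**Lemma 6.1.** *Let $t_i\in R_{a_i}(\delta)$ for $i\in\mathbb Z/k$, and let $z\in\mathbb R^d$. Suppose all these points have norm at most $s$. Let $\chi_i$ be the probability that $\lambda_0z+\lambda_1t_i+\lambda_2t_{i+1}\in U(\delta)$, for uniform barycentric coordinates $\lambda$. Then*
$$\sum_i\langle y_{a_i},t_{i+1}-t_i\rangle\le Cs\sum_i\sqrt{\chi_i}.$$

*Proof.* The matrix $A(t)=(v_{ab}(t)-\delta_{ab})$ is antisymmetric. By the minimax theorem, some $\zeta\in\Sigma$ satisfies $\zeta^\top A(t)\ge0$. Let $\zeta(t)$ be the solution of least norm, which is semialgebraic in $t$, and put $M(t)=\sum_a\zeta_a(t)y_a$.

On $R_a(\delta)$, column $a$ of $A(t)$ forces $\zeta_a(t)=1$, so $M=y_a$ there. By the antisymmetry of $\delta$,
$$\langle M(t)-M(t'),t-t'\rangle=\zeta(t)^\top A(t)\zeta(t')+\zeta(t')^\top A(t')\zeta(t)\ge0 .$$

Convolve $M$ with a smooth probability density supported in the $\varepsilon$-ball. The result $M_\varepsilon$ is smooth, bounded and monotone. Its derivative vanishes at distance more than $\varepsilon$ from $U(\delta)$. For small $\varepsilon$ we have $M_\varepsilon(t_i)=y_{a_i}$. By monotonicity, the sum in the lemma is at most the circulation of $M_\varepsilon$ around the polygon $t_1\cdots t_k$. This is the sum of its circulations around the triangles $z\,t_i\,t_{i+1}$.

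Parametrize such a triangle as $z+B\lambda$, with $\lambda$ in the standard triangle $\Lambda\subset\mathbb R^2$. The planar map $G(\lambda)=B^\top M_\varepsilon(z+B\lambda)$ is monotone, and $|G|\le Cs$. The symmetric part of $DG$ is positive semidefinite, so $\det DG\ge(\operatorname{curl}G)^2/4$. Adding any positive multiple of the identity makes $G$ injective. Changing variables and letting that multiple tend to zero gives $\int_\Lambda\det DG\le Cs^2$.

By Green's theorem and Cauchy–Schwarz, the circulation is
$$\int_\Lambda\operatorname{curl}G\le Cs\,\big|\{\lambda\in\Lambda:DG\ne0\}\big|^{1/2}.$$
Let $\varepsilon\to0$ and use that $U(\delta)$ is closed. ∎

**Lemma 6.2.** *There is $C_0$ such that, for all $\delta$, all $p$, and all distinct outcomes $a_i$ indexed by $i\in\mathbb Z/k$ with $k\ge2$,*
$$\min_i\mu\big(F_{a_{i-1}}(p)\cap R_{a_i}(\delta)\big)\le C_0\sqrt{\mu(U(\delta))}.$$

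*Proof.* Call these convex sets $S_i$, and suppose their least mass $D$ is positive. Put $\eta=\mu(U(\delta))$. The affine function $\phi_i=u_{a_{i-1}}-u_{a_i}$ is nonnegative on $S_i$. Let $h_i$ be its mean under $\mu(\cdot\mid S_i)$, and put $h=\max h_i$ and $\omega=D/h$.

By (L2), (L3) and Markov's inequality, the set $S_i\cap\{h_i\le\phi_i\le10h_i\}$ has mass at least $(1/e-1/10)D\ge D/4$. So $\omega\le C$ by (L1).

Fix a closed ball $B_0\subset K$, and put $\tau=c_1\omega^{6/5}$. If the constant $c_1>0$ is small enough, then $f\ge\tau$ on $B_0$, and (L1) gives
$$\mu\{|\phi_i|\le10h,\ f<\tau\}\le C\tau^{5/6}h\le D/8 .$$
Therefore $S_i'=S_i\cap\{h_i\le\phi_i\le10h_i,\ f\ge\tau\}$ has mass at least $D/8$. For a small constant $c_2>0$, the set $B_1=\{z\in B_0:|\phi_i(z)|\ge c_2\text{ for all }i\}$ has mass at least $1/C$.

Draw $z$ from $\mu(\cdot\mid B_1)$ and $t_i$ from $\mu(\cdot\mid S_i')$, independently. By (L1), these points have norm at most $C\omega^{-1/10}$. Prices cancel around the cycle, so
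$$\sum_i\langle y_{a_i},t_{i+1}-t_i\rangle=\sum_i\phi_i(t_i)\ge h .$$
Lemma 6.1 and Jensen's inequality give
$$h\le C\omega^{-1/10}\sum_i\sqrt{\mathbb E\chi_i}.\tag{1}$$

We now bound the density of $t=\lambda_0z+\lambda_1t_i+\lambda_2t_{i+1}$. Some vertex $t^*$ of the triangle has coefficient at least $1/3$. Since $f\ge\tau$ at all three vertices, log-concavity gives $f(t^*)\le(\|f\|_\infty/\tau)^{2/3}f(t)$. Fix $\lambda$ and the other two vertices, and change variables from $t^*$ to $t$. The Jacobian factor is at most $3^d$.

If $t^*=z$, the contribution to the density is at most $C\tau^{-2/3}f(t)$.

If $t^*=t_i$, the contribution for fixed $\lambda$ is at most $CD^{-1}\tau^{-2/3}f(t)$. It vanishes unless
$$|\phi_i(t)-\lambda_0\phi_i(z)-\lambda_2\phi_i(t_{i+1})|\le10h .$$
For fixed $t,z,t_{i+1},\lambda_2$, this confines $\lambda_0$ to an interval of length at most $20h/c_2$. Integration over $\lambda$ thus gains a factor $Ch$. The case $t^*=t_{i+1}$ is the same, with $\phi_{i+1}$ in place of $\phi_i$.

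Altogether $\mathbb E\chi_i\le C\omega^{-1}\tau^{-2/3}\eta\le C\omega^{-9/5}\eta$. By (1), $h\le C\omega^{-1}\sqrt\eta$, which says that $D\le C\sqrt\eta$. ∎

**Proposition 6.3.** *Let $g$ be a Borel weakly monotone function on a Borel set $T$, and put $\eta=1-\mu(T)$. For every price $p$,*
$$\sum_a\mu\big(F_a(p)\setminus g^{-1}(a)\big)\le C\Big(\sqrt\eta+\sum_a\big|\mu(g^{-1}(a))-x_a(p)\big|\Big).$$

*Proof.* By exhaustion we may assume that $T$ is bounded. Choose a finite antisymmetric $\delta$ with $\delta_{ab}\le L^g_{ab}$. Up to null sets $g^{-1}(a)\subseteq R_a(\delta)$, so $\mu(U(\delta))\le\eta$.

View $\Phi_{ab}=\mu(F_a(p)\cap g^{-1}(b))$, for $a\ne b$, as a flow on $[m]$. The left side of the claim equals $\eta+\sum\Phi_{ab}$. The net flow into any set of outcomes is at most $\eta+\sum_a|\mu(g^{-1}(a))-x_a(p)|$.

Call an arc heavy if its flow exceeds $C_0\sqrt\eta$. By Lemma 6.2, heavy arcs form no directed cycle. Given a heavy arc $a\to b$, let $S$ consist of $b$ and the outcomes reachable from $b$ along heavy arcs. Then $a\notin S$, and no heavy arc leaves $S$. Hence $\Phi_{ab}$ is at most $m^2C_0\sqrt\eta$ plus the net flow into $S$. ∎

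### 6.3. A uniform bound on the count

For a weakly monotone $g$ on a generic set, put
$$\eta(g)=1-\sum_a\mu(\mathcal L_a(g)),\qquad x_a(g)=\mu(\mathcal L_a(g))+\eta(g)/m .$$
Both depend only on $L^g$, and $x(g)\in\Sigma$. The extension of $g$ to the union of its sectors is weakly monotone. So Proposition 6.3 gives, for every $p$,
$$\sum_a\mu\big(F_a(p)\setminus\mathcal L_a(g)\big)\le C\big(\sqrt{\eta(g)}+|x(g)-x(p)|\big).\tag{2}$$

**Lemma 6.4.** *For every compact $A\subseteq\Sigma$ and integer $J\ge0$,*
$$\limsup_{r\to\infty}\ r^{-\alpha}\,\mathbb E\,\#\{g\in\mathcal W(T_r):\ x(g)\in A,\ \eta(g)\ge J/r\}\le Ce^{-J/4}\operatorname{vol}(A).$$

*Proof.* Fix $p$ and a large $r$. Say that $g$ has *class $j$* if $|x(g)-x(p)|\le r^{-1/2}$ and $j\le r\eta(g)<j+1$. For such $g$, the left side of (2) is at most $\varepsilon=C\sqrt{(j+1)/r}$. For $a\neq b$, the set
$$H_{ab}=\big\{t\in F_a(p):\ \mu\{t'\in F_a(p):v_{ab}(t')\le v_{ab}(t)\}\le\varepsilon\big\}$$
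has mass at most $\varepsilon$. Let $H$ be the union of these sets. It does not depend on $g$ or on the sample.

Suppose $t\in F_a(p)$ and $g(t)=b\ne a$. Then $v_{ab}(t)<L^g_{ab}$, so no $t'$ with $v_{ab}(t')\le v_{ab}(t)$ lies in $\mathcal L_a(g)$. Hence $t\in H_{ab}$. A function of class $j$ is therefore determined by its values on $H$.

Let $T'$ consist of the first $\lfloor r/2\rfloor$ draws. By Proposition 3.2, the expected number of functions of class $j$ on $T'$ is at most
$$C\,\mathbb E(1+|T'\cap H|)^n\le C(1+r\varepsilon)^n\le C\big((j+1)r\big)^{n/2}.\tag{3}$$

For $g\in\mathcal W(T_r)$, at most $m^2$ types attain the entries of $L^g$. A random half of the sample contains all of them with probability at least $1/C$. By exchangeability, requiring $L^{g|T'}=L^g$ reduces the expected number of functions of class $j$ by at most a factor $C$.

Each function meeting this requirement is determined by $g|T'$. That restriction has class $j$, and its sectors contain $T_r\setminus T'$. Given $T'$ and the restriction, the last event has probability at most $(1-j/r)^{r/2}\le e^{-j/2}$. Multiplying by (3) and summing over $j\ge J$ gives the bound $Ce^{-J/4}r^{n/2}$.

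By Lemma 3.3(2), the set $A$ is covered by $(C\operatorname{vol}(A)+o(1))\,r^{(m-1)/2}$ balls of radius $r^{-1/2}$ with centers of the form $x(p)$. Summing over these balls proves the lemma. ∎

### 6.4. The local count

Fix a complex $\Delta$ such that $\Omega_\Delta=\{p\in\Omega:\Delta(p)=\Delta\}$ is nonempty. Write its edges $ab\in E$ with $a<b$, and fix a spanning tree. Let $\Xi\cong\mathbb R^\beta$ be the space of $\xi\in\mathbb R^E$ that vanish on the tree. The map
$$(p,\xi)\mapsto\nabla p+\xi/\sqrt r$$
is a linear bijection onto $\mathbb R^E$, with Jacobian $r^{-\beta/2}$. If $L^g|_E$ is finite, we call its preimage $(p^g,\xi^g)$ the *$\Delta$-coordinates* of $g$. On $\Omega_\Delta\times\Xi$ define the measure
$$d\nu_\Delta=e^{-q_p(\xi)}\prod_{ab\in E}w_{ab}(p)\;dp\,d\xi .$$

**Proposition 6.5.** *Let $\varphi$ be continuous with compact support in $\Omega_\Delta\times\Xi$. Then, summing over the $g\in\mathcal W(T_r)$ that have $\Delta$-coordinates,*
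$$r^{-(m-1+|E|)/2}\sum_g\varphi(p^g,\xi^g)\longrightarrow\int\varphi\,d\nu_\Delta\qquad\text{in }L^1 .$$

*Proof.* Constants may now depend on the support of $\varphi$. Steps 1–3 are uniform over $(p,\xi)$ in that support. Put
$$\delta=\nabla p+\xi/\sqrt r,\qquad \ell=r^{-2/3},\qquad Q=\delta+(0,\ell]^E .$$
Choose $\theta=Cr^{-1/2}$ so that every $\delta'\in\overline Q$ satisfies $|\delta'-\nabla p|<\theta$ entrywise. Extend such $\delta'$ to antisymmetric matrices, using $\nabla p$ on non-edges. Say that $a$ *beats* $b$ at $t$ if $v_{ab}(t)>\delta'_{ab}$. Let $N=N(p,\xi)$ be the number of $g\in\mathcal W(T_r)$ with $L^g|_E\in Q$.

*Step 1: only neighbors matter.* Suppose $a$ beats all its neighbors in $\Delta$ at some $t\in K$. We claim that $t\in R_a(\delta')$, provided $r$ is large.

Take $t_a$ from (b), and put $t'=(1-\lambda)t+\lambda t_a$ with $\lambda=2\theta/\gamma$. For every neighbor $b$ we have $u_a>u_b$ at $t'$, and hence on the segment $[t_a,t']\subset K$. So $a$ is the unique maximizer along this segment, since the first outcome to tie with it would be a neighbor. By (a), each non-neighbor $b$ trails by more than $\gamma$ at $t'$. Thus $(1-\lambda)(u_a-u_b)(t)\ge\gamma-C\lambda>0$, which proves the claim.

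Consequently, if $g\in\mathcal W(T_r)$ and $|L^g-\nabla p|<\theta$ on $E$, then for all small $\varepsilon>0$,
$$\mathcal L_a(g)\cap K\subseteq R_a(\delta')\quad\text{for all }a,\qquad\text{where }\delta'=L^g|_E-\varepsilon .\tag{4}$$
In particular, $L^g|_E$ determines $g$.

*Step 2: a product formula.* For $t\in K$, let $\sigma(t)=\{a:u_a(t)\ge\max u(t)-2\theta\}$. This is a face by (a). An outcome that is a maximizer, or beats one, trails by less than $\theta$. It therefore beats everything outside $\sigma(t)$. So $t\in R_a(\delta')$ exactly when $a\in\sigma(t)$ and $a$ beats the rest of $\sigma(t)$.

For $ab\in E$, put
$$S_{ab}=\{t\in K:\ a,b\in\sigma(t),\ \delta_{ab}<v_{ab}(t)\le\delta_{ab}+\ell\},\qquad N_{ab}=|T_r\cap S_{ab}| .$$
Let $Z$ be the set of $t\in\bigcup S_{ab}$ with $|\sigma(t)|\ge3$. Let $I$ be the indicator of the event $T_r\cap U(\delta)=\emptyset$.

If $g$ is counted by $N$, then (4) shows that the type attaining $L^g_{ab}$ lies in $S_{ab}$. Hence $N\le\prod N_{ab}$.

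Suppose now that $T_r\cap Z=\emptyset$. Almost surely, no sampled type has a tie under $\delta$. Let $\delta'$ be an interior point of $Q$ that also produces no ties. For a sampled type with $|\sigma(t)|\ge3$, the comparisons within $\sigma(t)$ are the same under $\delta'$ and $\delta$. A sampled type with $|\sigma(t)|\le2$ always has a winner. So $T_r$ misses $U(\delta')$ exactly when $I=1$.

If $I=0$, then $N=0$ by (4). If $I=1$, choose any $t^{ab}\in T_r\cap S_{ab}$ for each edge, and put $\delta'_{ab}=v_{ab}(t^{ab})-\varepsilon$. For small $\varepsilon$ this defines a weakly monotone $g$ with $g(t^{ab})=a$ and $L^g_{ab}=v_{ab}(t^{ab})$. Distinct choices give distinct functions. We conclude that, almost surely,
$$\Big|N-I\prod_{E}N_{ab}\Big|\le\mathbf 1[T_r\cap Z\ne\emptyset]\prod_EN_{ab}.\tag{5}$$

*Step 3: masses.* Faces are affinely independent, so (L1) gives
$$\mu(Z)=O(\ell\theta)=o(1/r),\qquad\mu\{|\sigma(t)|\ge4\}=O(\theta^3)=o(1/r).$$

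Let $a\in\sigma\in\Delta$, and let $B\subseteq[-2\theta,2\theta]^{\sigma\setminus\{a\}}$ be Borel. For either choice of sign,
$$\mu\big\{(u_a-u_b)_{b\in\sigma\setminus\{a\}}\in B,\ \ u_a\ge u_j\pm2\theta\text{ for all }j\notin\sigma\big\}=(w_\sigma(p)+o(1))\operatorname{vol}(B).\tag{6}$$
This follows from Fubini's theorem: the slices are sets $F_\sigma(p')$ with $p'=p+O(\theta)$, and $w_\sigma$ is continuous. Up to null sets, $S_{ab}$ lies between two such sets, so $\mu(S_{ab})=(w_{ab}(p)+o(1))\ell$.

Up to mass $o(1/r)$, the hole $U(\delta)$ consists of the types for which $\sigma(t)$ contains a triangle $abc$ whose outcomes beat one another cyclically. In the coordinates $(u_a-u_b,u_a-u_c)$, the cyclic condition defines a triangle of area $\xi_{abc}^2/(2r)$. On that triangle, the three utilities differ by less than $2\theta$. Another application of (6) gives
$$r\,\mu(U(\delta))\to q_p(\xi),\qquad\text{and hence}\qquad\mathbb EI\to e^{-q_p(\xi)}.$$

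Since $r\ell\to\infty$, the binomial variables $N_{ab}$ satisfy $N_{ab}/(r\ell)\to w_{ab}(p)$ in $L^k$ for every finite $k$. By (5) and Hölder's inequality,
$$\mathbb E\Big|(r\ell)^{-|E|}N-I\prod_Ew_{ab}(p)\Big|\to0 .\tag{7}$$

*Step 4: concentration.* Let $(\tilde p,\tilde\xi)$ be a second point, with associated $\tilde\delta$ and $\tilde I$. Almost every type in $U(\delta)\cap U(\tilde\delta)\cap K$ satisfies, for some triangle $abc$ and some edge $ij$,
$$v_{ab}=\nabla p_{ab}+O(\theta),\qquad v_{ac}=\nabla p_{ac}+O(\theta),\qquad v_{ij}=\nabla\tilde p_{ij}+O(\theta).$$
If the three functionals are independent, these conditions define a set of mass $O(\theta^3)$. Otherwise the set is empty for large $r$, unless $\nabla\tilde p_{ij}$ takes one value determined by $p$.

So for almost every pair of points, $r\mu(U(\delta)\cap U(\tilde\delta))\to0$. Since $\mathbb E[I\tilde I]=(1-\mu(U(\delta)\cup U(\tilde\delta)))^r$, the covariance of $I$ and $\tilde I$ tends to zero. By dominated convergence, so does the variance of $\int\varphi I\prod w_{ab}\,dp\,d\xi$. With (7), this yields
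$$(r\ell)^{-|E|}\int\varphi N\,dp\,d\xi\longrightarrow\int\varphi\,d\nu_\Delta\qquad\text{in }L^1.\tag{8}$$

A given $g$ is counted by $N(p,\xi)$ on a set of volume $\ell^{|E|}r^{\beta/2}$. This set lies within distance $O(\ell\sqrt r)=o(1)$ of $(p^g,\xi^g)$. The left side of (8) therefore equals $r^{-|E|+\beta/2}\sum_g\bar\varphi_g$, where $\bar\varphi_g$ is the average of $\varphi$ over that set.

Let $\psi\ge0$ be continuous, compactly supported in $\Omega_\Delta\times\Xi$, and equal to one near the support of $\varphi$. Uniform continuity gives $|\bar\varphi_g-\varphi(p^g,\xi^g)|\le o(1)\,\bar\psi_g$. By (8) for $\psi$, the total error is negligible. Finally, $|E|-\beta/2=(m-1+|E|)/2$. ∎

### 6.5. Proofs of results in Section 4

*Proof of Theorem 4.1.* Fix $\varepsilon>0$. Given a compact $P\subset\Omega$ and an integer $J$, call $g$ *tame* if $\eta(g)<J/r$ and $x(g)=x(p)$ for some $p\in P$. Write $p(g)$ for this price.

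By Lemma 3.3(2), we can make the volume of the compact set $\Sigma\setminus x(\operatorname{int}P)$ arbitrarily small. By Lemma 6.4, we can thus choose $P$ and $J$ so that the expected number of functions that are not tame is at most $\varepsilon r^\alpha$ for large $r$. The implied constants in (9) may depend on $P$ and $J$.

Let $g$ be tame, and put $p=p(g)$. We claim that every edge of $\Delta(p)$, in either orientation, satisfies
$$L^g_{ab}=\nabla p_{ab}+O(r^{-1/2}),\qquad L^g_{ab}+L^g_{ba}=O(1/r).\tag{9}$$
Take a ball of fixed radius around the point $t_{ab}$ of (b), on which $f$ is bounded below and all other outcomes trail by at least $\gamma/2$. Its points with $0<u_a-u_b<L^g_{ab}-\nabla p_{ab}$ lie in $F_a(p)\setminus\mathcal L_a(g)$. So (2) gives $L^g_{ab}\le\nabla p_{ab}+O(r^{-1/2})$. The same bound for $ba$, together with weak monotonicity, proves the first estimate. By (4), the points of the ball with $-L^g_{ba}<v_{ab}<L^g_{ab}$ lie in no sector. As $\eta(g)<J/r$, the second estimate follows.

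By (9), for large $r$, the tame functions with $\Delta(p(g))=\Delta$ have $\Delta$-coordinates in a fixed compact subset of $\Omega_\Delta\times\Xi$. Moreover $p^g-p(g)\to0$ uniformly. For each $\Delta$, choose a continuous $\varphi_\Delta$ with values in $[0,1]$ and compact support in $\Omega_\Delta\times\Xi$, equal to one on this subset.

Suppose a tame $g$ has $\Delta'$-coordinates $(p',\xi')$ in the support of $\varphi_{\Delta'}$. By (4), $\mu(\mathcal L_a(g))\le x_a(p')+o(1)$ for all $a$, so $x(g)-x(p')\to0$. Compactness and the injectivity of $x$ force $\Delta'=\Delta(p(g))$ for large $r$. Hence each tame function contributes exactly one to $\sum_\Delta\sum_g\varphi_\Delta(p^g,\xi^g)$. Every other function contributes at most the number of complexes on $[m]$.

Now apply Proposition 6.5. Complexes with fewer than $n$ edges contribute $o(r^\alpha)$, so
$$\limsup_{r\to\infty}\ \mathbb E\,\Big|r^{-\alpha}W(T_r)-\sum_{\Delta:\,|E|=n}\int\varphi_\Delta\,d\nu_\Delta\Big|\le C\varepsilon,$$
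where $C$ depends only on $m$. Let the cutoffs increase to one, and then let $\varepsilon\to0$. Lemma 6.4 gives $\mathbb EW(T_r)=O(r^\alpha)$. So the measure $\nu=\sum_{|E|=n}\nu_\Delta$ is finite, and $r^{-\alpha}W(T_r)$ converges in $L^1$ to its total mass. This mass is positive by saturation and Lemma 3.3(3).

It remains to integrate out $\xi$. Let $D$ be the signed incidence matrix of triangles against non-tree edges, so that $2q_p$ has matrix $D^\top\operatorname{diag}(w_{abc})D$ on $\Xi$. Let $X$ consist of the 1-skeleton and $\beta$ triangles, and let $D_X$ be the corresponding square submatrix. Then $H_1(X;\mathbb Z)$ is the cokernel of $D_X^\top$. Its order is $|\det D_X|$ if that is nonzero, and is infinite otherwise. By Cauchy–Binet, the matrix of $2q_p$ has determinant $\kappa(p)$. This is positive because $H_1(\Delta)=0$. Thus $\int e^{-q_p}d\xi=(2\pi)^{\beta/2}\kappa(p)^{-1/2}$, as required. ∎

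Corollary 4.2 follows on setting $n=\binom m2$ and comparing with $\binom{r+m-1}{m-1}$.

*Proof of Theorem 4.3.* By the preceding proof, $r^{-\alpha}W(T_r)$ tends to a positive constant. So a uniform $g$ is tame with probability at least $1-C\varepsilon$ for large $r$. Apply Proposition 6.5 to $\varphi_\Delta$ times a bounded continuous function, and divide by $W(T_r)$. It follows that the $\Delta(p(g))$-coordinates of $g$ converge in law to $\nu$, normalized to mass one.

For tame $g$, estimate (9) gives
$$\sqrt r\,(L^g_{ab}+L^g_{bc}+L^g_{ca})=\xi^g_{abc}+o(1).$$
Also $g^{-1}(a)=T_r\cap\mathcal L_a(g)$. Empirical frequencies converge uniformly over polyhedra with at most $m$ facets [VC]. Hence the empirical shares equal $x(g)+o(1)$ in probability. By Lemma 3.3(2), the price $\hat p$ exists with probability tending to one, and $\hat p-p^g\to0$ in probability.

If $d\ge2$, then $\beta>0$ on $\Omega^*$, so each of its contractible complexes contains a triangle. The limiting weights of its two orientations are opposite and almost surely nonzero. So one of them is negative. ∎

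*Proof of Corollary 4.4.* By (L2), the valuations modulo constants have a log-concave density. It is positive everywhere, so every price lies in $\Omega^*$ and $\Delta(p)$ is the full simplex. Normalize so that $\sum e^{-p_a}=1$. Integrating over the common utility $s$ of the tied outcomes gives
$$w_\sigma(p)=\prod_{a\in\sigma}e^{-p_a}\int e^{-|\sigma|s-e^{-s}}ds=(|\sigma|-1)!\prod_{a\in\sigma}x_a,\qquad x_a=e^{-p_a}.$$
Kalai's weighted formula [Ka] for the two-trees of the full simplex states that
$$\sum_X|H_1(X;\mathbb Z)|^2\prod_{abc\in X}x_ax_bx_c=\Big(\sum_ax_a\Big)^{\binom{m-2}2}\prod_ax_a^{m-2}.$$
So $\kappa=2^\beta\prod x_a^{m-2}$, with $\beta=\binom{m-1}2$. Since $dx_2\cdots dx_m=\prod_ax_a\,dp$, we obtain
$$\rho\,dp=\pi^{\beta/2}\prod_ax_a^{m/2-1}\,dx_2\cdots dx_m .$$
Dirichlet's integral gives the constant and the law of the shares. Expanding squares shows that
$$q_p(\xi)=\sum_{a<b<c}x_ax_bx_c\,\xi_{abc}^2=\min_{h\in\mathbb R^m}\sum_{a<b}x_ax_b(\xi_{ab}-h_a+h_b)^2,$$
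with the minimum attained at $h_a=\sum_bx_b\xi_{ab}$. Hence independent normal variables with variances $1/(2x_ax_b)$, taken modulo price differences, have density proportional to $e^{-q_p}$. ∎

### 6.6. Proofs of results in Section 5

*Proof of Corollary 5.1.* Segments with disjoint relative interiors have distinct midpoints. These lie in $\{0,\frac12,1\}^k\setminus\{0,1\}^k$, so $n\le3^k-2^k$. The triangulation of the cube by chains of subsets is regular, with heights $-|A|^2$. It has one edge for each pair $A\subsetneq B$, and there are $3^k-2^k$ such pairs. ∎

*Proof of Proposition 5.3.* Lemma 6.4 and Proposition 6.5 do not use saturation. The first gives the upper bound, with $A=\Sigma$ and $J=0$. The second gives the lower bound, by Lemma 3.3(3). ∎

## 7. Conclusion

On a convex domain, weak monotonicity is equivalent to incentive compatibility. On a large log-concave sample from it, with at least three unrestricted outcomes, almost no weakly monotone function is IC. Each independent cycle of adjacent outcomes multiplies the count by a factor of order $\sqrt r$, and two-trees determine the constant.

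Two questions remain open. The first is whether the lower bound in Proposition 5.3 gives the true order for unsaturated outcome sets. The second is how many outcome functions survive when three-cycles are also required to be nonnegative.

## References

- [AA] G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, *Math. Z.* 230 (1999).
- [AK] A. Archer, R. Kleinberg, Truthful germs are contagious, *Games Econ. Behav.* 86 (2014).
- [A+] I. Ashlagi, M. Braverman, A. Hassidim, D. Monderer, Monotonicity and implementability, *Econometrica* 78 (2010).
- [BK] M. Bansil, J. Kitagawa, Quantitative stability in the geometry of semi-discrete optimal transport, arXiv:2002.02022.
- [B+] S. Bikhchandani, S. Chatterji, R. Lavi, A. Mu'alem, N. Nisan, A. Sen, Weak monotonicity characterizes deterministic dominant-strategy implementation, *Econometrica* 74 (2006).
- [CF] B. Chazelle, J. Friedman, A deterministic view of random sampling and its use in geometry, *Combinatorica* 10 (1990).
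- [CS] K. Clarkson, P. Shor, Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.* 4 (1989).
- [CT] R. A. Crowell, N. M. Tran, Tropical geometry and mechanism design, arXiv:1606.04880.
- [DS] M. Develin, B. Sturmfels, Tropical convexity, *Doc. Math.* 9 (2004).
- [DKM] A. Duval, C. Klivans, J. Martin, Simplicial matrix-tree theorems, *Trans. Amer. Math. Soc.* 361 (2009).
- [Fi] P. Fishburn, Probabilistic social choice based on simple voting comparisons, *Rev. Econ. Stud.* 51 (1984).
- [HL] D. Haussler, P. Long, A generalization of Sauer's lemma, *J. Combin. Theory Ser. A* 71 (1995).
- [Ka] G. Kalai, Enumeration of $\mathbb Q$-acyclic simplicial complexes, *Israel J. Math.* 45 (1983).
- [KL] A. Kushnir, L. Lokutsievskiy, When is a monotone function cyclically monotone?, *Theor. Econ.* 16 (2021).
- [LV] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007).
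- [LF] T. Lundy, H. Fu, Limitations of incentive compatibility on discrete type spaces, *AAAI* 2020.
- [MS] A. Mu'alem, M. Schapira, Mechanism design over discrete domains, *EC* 2008.
- [Pr] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973).
- [Ro] J.-C. Rochet, A necessary and sufficient condition for rationalizability in a quasi-linear context, *J. Math. Econ.* 16 (1987).
- [SY] M. Saks, L. Yu, Weak monotonicity suffices for truthfulness on convex domains, *EC* 2005.
- [VC] V. Vapnik, A. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971).
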